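# Efficiency of the Robust Empirical Likelihood Estimator with Many Power Moments

Claude

*Autonomous unpublished manuscript*

**Abstract:** The robust empirical likelihood estimator of Keziou and Toma replaces the $\ell$ orthogonality functions of a moment condition model by standardized functions truncated at a level $c\ge\sqrt\ell$. For real observations with a density, and for the first $\ell$ power moments, we ask whether its asymptotic variance at the reference model tends to the Cramér–Rao bound as $\ell\to\infty$. We prove that this happens in every regular model if and only if $c=O(\sqrt\ell)$, which is the order of the most robust choice. Over laws with a finite moment of order $r$, the necessary and sufficient condition is $c=O(\ell^{(1+r)/2})$. The density need not be smooth. Truncation can therefore create efficiency. In a lognormal model, the efficiency of the classical estimator stays below 8% for any number of moments, while that of the robust estimator with $c=O(\sqrt\ell)$ tends to 100%.

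**Keywords:** moment condition models; empirical likelihood; robustness; efficiency; weighted polynomial approximation

## 1. Introduction

In a moment condition model, a parameter $\theta\in\Theta\subset\mathbb R^d$ is linked to the law $P_0$ of the observations by $\ell\ge d$ equations
$$\int g(x,\theta_0)\,dP_0(x)=0 .$$
The Empirical Likelihood (EL) estimator [1] uses these equations optimally, but its influence function is linear in $g$ and usually unbounded. Keziou and Toma [2], building on [3,4], obtained a robust version by recentering, standardizing and truncating $g$ at a level $c$. The recentering is computed under a parametric reference model. They proved that the estimator has bounded influence and is consistent, and they suggested taking $c$ near its lower bound $\sqrt\ell$ for maximal robustness. Strong truncation is normally paid for in efficiency [5]. It is thus natural to ask whether further moment conditions recover the loss, and how fast $c$ must grow for this to happen.

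Without truncation, the effect of adding moments is known. Gallant and Tauchen [6] and Carrasco and Florens [7] showed that optimally weighted moment estimators approach the Cramér–Rao bound exactly when the score lies in the closed span of the orthogonality functions. For power moments this is a serious restriction. The moments may be infinite, and even when all are finite the polynomials may fail to be dense in $L^2(P_0)$ [8], as for the lognormal law, which is not determined by its moments [9]. One can turn to other systems, such as a continuum of moment conditions [7] or moments damped by a fixed kernel [10].

The criterion of [6,7] does not settle the question for the robust EL estimator. Its orthogonality functions are polynomials multiplied by a weight which changes with $\ell$ and is known only through implicit equations, so their spans are not nested. Approximation with varying weights is well developed for weights $w^\ell$ whose equilibrium measure is sufficiently regular [11,12], but no such information is given here. The implicit equations are those of Maronna's M-functional [13] on the moment curve. For $c=\sqrt\ell$ they are close to those of Tyler's scatter matrix [14] and of Donaldson's $\nu$-balanced metrics [15]. We know of no completeness theorem for the resulting spaces of functions on the real line.

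**Example 1.** *The simulations in [2] use a chi-square law and $g(x,\theta)=(x-\theta,\;x^2-\theta^2-2\theta)^\top$. This is the case $\ell=2$, $P_\theta=\chi^2_\theta$, of the power moment conditions*
$$g(x,\theta)=v(x)-\int v\,dP_\theta,\qquad v(x):=(x,x^2,\dots,x^\ell)^\top. \tag{1}$$

In the present paper, we study the conditions (1) with a truncation level $c=c_\ell$, for laws $P_0$ having a density on $\mathbb R$. We call the estimator *efficient in the limit* if its asymptotic covariance matrix at the reference model, computed for fixed $\ell$, tends to the inverse Fisher information as $\ell\to\infty$. The main result, Proposition 5, states that this holds in all regular models if and only if $c_\ell=O(\sqrt\ell)$. It also gives the exact threshold under each moment assumption. Thus the obstacle to efficiency in the limit is too little truncation. The key step is to show that the implicit equations force the weight to be nearly exponential on most intervals of length of order $1/\ell$, however rough the density is. Finally, we apply the results to the lognormal and Student models.

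## 2. Efficiency of the Robust Empirical Likelihood Estimator

### 2.1. Truncated Power Moments

Let $H_c(u):=cu/\max(c,\|u\|)$ be the Huber function on $\mathbb R^\ell$, and put
$$h^c(x,A,\tau):=H_c\big(A[v(x)-\tau]\big).$$
The constant in (1) has been absorbed into $\tau$, so no moment of the reference model has to exist. At the true parameter, the truncated orthogonality function of [2] is $h=h^c(\cdot,A,\tau)$, where $(A,\tau)$ solves
$$\int h\,dP_0=0,\qquad \int hh^\top dP_0=I_\ell. \tag{2}$$
The second equation implies that $A$ is invertible and that $c^2\ge\ell$.

**Assumption 1.** *(a) $P_0$ has a Lebesgue density $p$ on $\mathbb R$; (b) for each $\ell$, $h=h_\ell$ is a solution of (2) with $c=c_\ell$.*

By [13] (Theorem 2), the system (2) has a solution whenever $c^2>\ell$ and the law of $v(X)$ gives no mass to affine hyperplanes. The latter follows from (a). We never use uniqueness, and the results hold for any choice of solutions. Assumption 1 is in force throughout, and the index $\ell$ is often omitted.

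Let $\mathcal P_\ell$ be the space of real polynomials of degree at most $\ell$. Define
$$y:=A[v-\tau]/c,\qquad w:=1/\max(1,\|y\|),\qquad V_\ell:=\{wq:\ q\in\mathcal P_\ell\}.$$
Then $h=cwy$, and
$$\|h\|\le c,\quad\text{with equality wherever } w<1. \tag{3}$$
The space $V_\ell$ consists of bounded functions and has dimension $\ell+1$. The components of $h$ form an orthonormal basis of its subspace $V_\ell^0$ of functions with $P_0$-mean zero.

We call $(h_\ell)$ *complete* if the $L^2(P_0)$-distance from $f$ to $V_\ell^0$ tends to $0$ for every $f\in L^2(P_0)$ with mean zero. For this, it suffices that the distance from every $f\in L^2(P_0)$ to $V_\ell$ tend to $0$. Indeed, if $f_\ell\to f$ and $u_\ell\to1$, with $f_\ell,u_\ell\in V_\ell$ and $\int f\,dP_0=0$, then
$$V_\ell^0\ni f_\ell-u_\ell\,\frac{\int f_\ell\,dP_0}{\int u_\ell\,dP_0}\longrightarrow f. \tag{4}$$

### 2.2. The Estimator and Its Asymptotic Variance

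Let $\{P_\theta;\ \theta\in\Theta\}$ be the reference model, and let $P_n$ be the empirical measure of an i.i.d. sample from $P_0=P_{\theta_0}$. Following [2], choose $g_n^c(\cdot,\theta)=h^c(\cdot,\widehat A_\theta,\widehat\tau_\theta)$ with mean zero under $P_\theta$ and second moment matrix $I_\ell$ under $P_n$. The robust EL estimator is
$$\widehat\theta^c:=\arg\inf_{\theta\in\Theta}\ \sup_{t\in\mathbb R^\ell}\int\log\big(1-t^\top g_n^c(x,\theta)\big)\,dP_n(x), \tag{5}$$
where $\log u=-\infty$ for $u\le0$.

We call the model *regular* if $\theta_0$ is interior to $\Theta$ and the model is differentiable in quadratic mean at $\theta_0$, with score $S$ and nonsingular information $J:=\int SS^\top dP_0$. We then put
$$D_\ell:=\int hS^\top dP_0,\qquad J_\ell:=D_\ell^\top D_\ell .$$
When $J_\ell$ is nonsingular, $J_\ell^{-1}$ is the covariance matrix of the influence function found in [2]. The following standard argument shows that it is also the covariance of the limit law, under consistency hypotheses of the kind studied in [2].

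**Proposition 1.** *Fix $\ell$ and $c$ in a regular model, with $J_\ell$ nonsingular. Suppose that, in probability, $\widehat\theta^c\to\theta_0$ and $(\widehat A_\theta,\widehat\tau_\theta)\to(A,\tau)$ uniformly on $\|\theta-\theta_0\|\le\delta_n$, for every $\delta_n\to0$. Then $\sqrt n(\widehat\theta^c-\theta_0)\to\mathcal N(0,J_\ell^{-1})$ in distribution.*

**Proof.** We have $\|H_c(u)-H_c(u')\|\le2c\|u-u'\|/\max(c,\|u\|)$. Hence, near $(A,\tau)$, the functions $h^c$ are Lipschitz in their parameters, uniformly in $x$, and form a Donsker class ([16], Example 19.7). Put $Z_n:=\int h\,dP_n$. Since $\theta\mapsto P_\theta$ is differentiable in total variation at $\theta_0$,
$$\bar g(\theta):=\int g_n^c\,dP_n=\int g_n^c\,d(P_n-P_\theta)=Z_n-D_\ell(\theta-\theta_0)+o_P\big(n^{-1/2}+\|\theta-\theta_0\|\big),$$
uniformly on shrinking neighborhoods of $\theta_0$.

For $\|t\|\le1/(2c)$, the integral in (5) equals $-t^\top\bar g(\theta)-\|t\|^2/2+O(\|t\|^3)$. By concavity, its supremum is $\frac12\|\bar g(\theta)\|^2(1+o_P(1))$ on these neighborhoods. Comparing $\widehat\theta^c$ with $\theta_0$ gives $\widehat\theta^c-\theta_0=O_P(n^{-1/2})$. Comparing it with $\theta_n^*:=\theta_0+J_\ell^{-1}D_\ell^\top Z_n$ then gives $\|D_\ell(\widehat\theta^c-\theta_n^*)\|^2=o_P(1/n)$. The central limit theorem for $Z_n$ concludes the proof. $\square$

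Efficiency in the limit means that $J_\ell\to J$. The remaining results concern these matrices and do not use the consistency hypotheses of Proposition 1. For $u\in\mathbb R^d$, the number $u^\top J_\ell u$ is the squared norm of the projection of $u^\top S$ onto $V_\ell^0$. Therefore $J_\ell\to J$ if and only if the distance from each component of $S$ to $V_\ell^0$ tends to $0$. In particular, completeness implies efficiency in the limit.

### 2.3. Completeness Property

#### 2.3.1. Factorization of the Weight

The polynomial $1+\|y\|^2$ has degree $2\ell$ and is positive on $\mathbb R$. It thus equals $|E|^2$ on $\mathbb R$, where $E$ is a polynomial of degree $\ell$ with zeros $z_1,\dots,z_\ell$ in the open lower half-plane. For real $x$, the function $u\mapsto|E(x+iu)|$ increases on $[0,\infty)$, so $|E|\ge1$ in the upper half-plane. Moreover,
$$1\le w|E|\le\sqrt2\ \text{ on }\mathbb R,\qquad \|y(\bar z)\|=\|y(z)\|\le|E(z)|\ \text{ for }\operatorname{Im}z\ge0, \tag{6}$$
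where the last inequality is the maximum principle for $y/E$.

**Lemma 1.** *Suppose that $\log c_\ell=o(\ell)$. For all large $\ell$, and all $R>0$ such that $c^2P_0(|X|>R)\le\ell/4$,*
$$\log|E(z)|\ge\frac{\ell R\operatorname{Im}z}{2(|z|+3R)^2},\qquad \operatorname{Im}z>0 .$$

**Proof.** The matrix $\int_{|x|>R}hh^\top dP_0$ has trace at most $\ell/4$, so at least $\lceil\ell/2\rceil$ of its eigenvalues are at most $1/2$. In the span of the corresponding eigenvectors, choose a unit vector $u$ such that $q:=u^\top y$ is divisible by $x^k$, where $k:=\lceil\ell/2\rceil-1$. Then $\int_{|x|\le R}c^2w^2q^2dP_0\ge1/2$, and hence $\max_{[-R,R]}|q|\ge1/(\sqrt2c)$.

The maximum principle for $q(z)/z^k$ gives $\max_{|z|=2R}|q|\ge2^k/(\sqrt2c)$. By (6) and the monotonicity of $|E|$, there is a point $z_0=x_0+2iR$, with $|x_0|\le2R$, such that
$$\log|E(z_0)|\ge\tfrac12(\ell-3)\log2-\log c\ge\ell/4$$
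for large $\ell$. Harnack's inequality for the positive harmonic function $\log|E|$ gives
$$\log|E(z)|\ge\frac{\operatorname{Im}z\,\operatorname{Im}z_0}{|z-\bar z_0|^2}\log|E(z_0)|,$$
and the result follows. $\square$

#### 2.3.2. Local Behavior of the Weight

We first compare the weight with its translates. The comparison rests on (3) and on the translation invariance of $\mathcal P_\ell$.

**Lemma 2.** *Let $\delta\in\mathbb R$, and write $\tilde f:=f(\cdot+\delta)$ for any function $f$. Put*
$$\xi:=\frac{\tilde w}{w+\tilde w},\qquad \Delta:=\|\tilde h\|^2-\|h\|^2,\qquad \varepsilon:=\int|\tilde p-p|\,dx,\qquad\gamma:=1+c^2\varepsilon .$$
*Then*
$$\iint\big(h(x)^\top h(t)\big)^2\big(\xi(x)-\xi(t)\big)^2dP_0(x)\,dP_0(t)\le12\gamma, \tag{7}$$
$$\int\xi(1-\xi)|\Delta|\,dP_0\le4\sqrt{\ell\gamma}+3\gamma. \tag{8}$$

**Proof.** Let $\phi(\alpha):=\alpha/(1+\alpha)$. For $\alpha\ge0$ and $\lambda>0$, the identity $\phi(\alpha)-\phi(\lambda)=(\alpha-\lambda)/[(1+\alpha)(1+\lambda)]$ yields
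$$\frac{\phi(\alpha)(1-\phi(\alpha))}{2}\,\frac{|\alpha^2-\lambda^2|}{\alpha^2+\lambda^2}\le|\phi(\alpha)-\phi(\lambda)|\le\Big|\frac{\alpha^2}{\lambda^2}-1\Big|. \tag{9}$$
Put $W:=w\sqrt p$. Let $\eta:=\phi(\tilde W/W)$ where $p>0$, and $\eta:=1$ elsewhere. Since $\xi=\phi(\tilde w/w)$, the upper bound in (9) gives
$$\int|\eta-\xi|\,dP_0\le\varepsilon. \tag{10}$$

Let $e$ be a unit vector of $V_\ell$ orthogonal to $V_\ell^0$. The orthogonal projection of $L^2(dx)$ onto $W\mathcal P_\ell$ has kernel
$$K(x,t)=\sqrt{p(x)p(t)}\,\big[h(x)^\top h(t)+e(x)e(t)\big].$$
Its diagonal $\rho(x):=K(x,x)$ therefore satisfies
$$\int|\tilde\rho-\rho-p\Delta|\,dx\le2+c^2\varepsilon\le2\gamma. \tag{11}$$
If $\tilde w>w$ at some point, then $w<1$ there, and $\Delta\le0$ by (3). Likewise, $\tilde w<w$ implies $\Delta\ge0$. Hence $(\xi-\frac12)\Delta\le0$. Using (10), (11) and $|\Delta|\le c^2$, we obtain
$$\Gamma:=\int(\eta-\tfrac12)(\tilde\rho-\rho)\,dx\le2\gamma .$$

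Now diagonalize simultaneously the forms $\int W^2q^2dx$ and $\int\tilde W^2q^2dx$ on $\mathcal P_\ell$. This gives polynomials $q_0,\dots,q_\ell$ and numbers $\lambda_j>0$ such that both $f_j:=Wq_j$ and $f_j^*:=\tilde Wq_j/\lambda_j$ are orthonormal systems in $L^2(dx)$. We have $\sum_jf_j^2=\rho$ and, by the translation invariance of $\mathcal P_\ell$, $\sum_jf_j^{*2}=\tilde\rho$. Consequently,
$$\Gamma=\sum_j\int\big(\eta-\phi(\lambda_j)\big)\big(f_j^{*2}-f_j^2\big)\,dx, \tag{12}$$
and every integrand is nonnegative, because its two factors have the same sign.

By the upper bound in (9), the $j$-th integrand is at least $(\eta-\phi(\lambda_j))^2f_j^2$. Thus
$$\iint K(x,t)^2\big(\eta(x)-\eta(t)\big)^2dx\,dt=2\sum_j\operatorname{dist}(\eta f_j,W\mathcal P_\ell)^2\le2\Gamma .$$
It follows that the left side of (7), with $\eta$ in place of $\xi$, is at most $4\Gamma+2$. Since $\int(h(x)^\top h(t))^2dP_0(t)=\|h(x)\|^2\le c^2$, replacing $\eta$ by $\xi$ adds at most $4c^2\varepsilon$, by (10). This proves (7).

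By (12), the lower bound in (9) and the Cauchy–Schwarz inequality,
$$\int\eta(1-\eta)|\tilde\rho-\rho|\,dx\le(2\Gamma)^{1/2}\Big(\sum_j\int(f_j^{*2}+f_j^2)\,dx\Big)^{1/2}\le4\sqrt{\ell\gamma}.$$
Together with (10) and (11), this proves (8). $\square$

We now rescale by $1/\ell$ and use normal families, as Lubinsky [17] did for reproducing kernels. For real $x$, define
$$E_x(\zeta):=\frac{E(x+\zeta/\ell)}{E(x)},\qquad w_x(s):=\frac{w(x+s/\ell)}{w(x)},\qquad b_\ell(x)-ia_\ell(x):=E_x'(0)=\frac1\ell\sum_j\frac1{x-z_j},$$
with $a_\ell,b_\ell$ real. Note that $a_\ell>0$.

**Lemma 3.** *Suppose that $c_\ell^2=O(\ell)$. Every subsequence has a further subsequence along which:*

*(1) $(\log a_\ell,b_\ell)$ is tight under $P_0$;*

*(2) there are Borel sets $G_\ell$, with $P_0(G_\ell)\to1$, such that*
$$E_x(\zeta)-e^{(b_\ell(x)-ia_\ell(x))\zeta}\to0,\qquad w_x(s)-e^{-b_\ell(x)s}\to0, \tag{13}$$
*uniformly for $x\in G_\ell$ and for $\zeta\in\mathbb C$, $s\in\mathbb R$ in compact sets.*

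**Proof.** *Step 1: compactness.* Put
$$M_\ell(x):=a_\ell(x)+|b_\ell(x)|+\ell^{-2}\sum_j|x-z_j|^{-2}.$$
The inequality $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$ gives
$$|E_x(\zeta)|\le\exp\{M_\ell(x)(|\zeta|+|\zeta|^2)\}. \tag{14}$$
We have $\int a_\ell\,dx=\pi$, and $b_\ell$ is the Hilbert transform of $a_\ell$. By Markov's inequality and Kolmogorov's weak type inequality ([18], Chapter III), the set $\{a_\ell+|b_\ell|>M\}$ has Lebesgue measure $O(1/M)$, uniformly in $\ell$. The intervals of radius $\epsilon/\ell$ around the points $\operatorname{Re}z_j$ have total length at most $2\epsilon$, and outside them the last term of $M_\ell$ has integral at most $2/\epsilon$. As $P_0$ is absolutely continuous, $M_\ell$ is tight under $P_0$.

*Step 2: choice of the subsequence.* For rational $u$, apply Lemma 2 with $\delta=u/\ell$, and denote the function $\xi$ by $\xi_u$. Translation is continuous in $L^1$, so $\gamma=o(\ell)$. Put $k_x(s):=h(x+s/\ell)^\top h(x)/c^2$. Since $c^2\ge\ell$, inequalities (8) and (7) show that
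$$\xi_u(x)(1-\xi_u(x))\,\frac{\|h(x+u/\ell)\|^2-\|h(x)\|^2}{c^2}\to0, \tag{15}$$
$$\int k_x(s)^2\big(\xi_u(x+s/\ell)-\xi_u(x)\big)^2p(x+s/\ell)\,ds\to0, \tag{16}$$
in $L^1(P_0)$ as functions of $x$. Pass to a subsequence along which both hold for $P_0$-almost every $x$ and all rational $u$.

*Step 3: identification of the limits.* Fix such an $x$ which is a Lebesgue point of $p$ with $p(x)>0$. Then $p(x+\cdot/\ell)\to p(x)$ in $L^1_{\rm loc}$. Consider any subsequence along which $M_\ell(x)$ is bounded. By (6), (14) and Montel's theorem, along a further subsequence,
$$\frac1{|E(x)|}\to m\in[0,1],\qquad E_x\to F,\qquad\frac{y(x+\cdot/\ell)^\top y(x)}{|E(x)|^2}\to Y,$$
locally uniformly. Here $F$ and $Y$ are entire, $F(0)=1$, $Y(0)=1-m^2$, and $|Y(\bar\zeta)|=|Y(\zeta)|\le|F(\zeta)|$ for $\operatorname{Im}\zeta\ge0$. Locally uniformly on $\mathbb R$,
$$\frac1{w(x+s/\ell)|E(x)|}\to N(s):=\max\Big(m,\sqrt{|F(s)|^2-m^2}\Big)\ge\frac{|F(s)|}{\sqrt2}.$$
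Thus $N$ is continuous, $N(0)>0$, and the zeros of $N$ are isolated. Wherever $N(s)>0$,
$$\frac{\|h(x+s/\ell)\|^2}{c^2}\to\frac{|F(s)|^2-m^2}{N(s)^2},\qquad k_x(s)\to\frac{Y(s)}{N(s)N(0)},\qquad\xi_u(x+s/\ell)\to\frac{N(s)}{N(s)+N(s+u)}.$$

By (15) and continuity, $|F|^2-m^2=\beta N^2$ on $\mathbb R$ for a constant $\beta\in[0,1]$. If $\beta<1$, then $N\equiv m$ and $|F|\equiv1$ on $\mathbb R$, and we put $b:=0$.

If $\beta=1$, then $Y(0)=N(0)^2>0$, so the zeros of $Y$ are isolated. Hence (16) gives $N(s+u)N(0)=N(s)N(u)$ for rational $u$ and almost every $s$. By continuity, $N(s)=N(0)e^{bs}$ for some real $b$. Since $N\ge m$, either $b=0$ or $m=0$.

In all cases, therefore,
$$N(s)=N(0)e^{bs},\qquad |F(s)|=e^{bs},\qquad s\in\mathbb R .$$
Then $F(\zeta)\overline{F(\bar\zeta)}=e^{2b\zeta}$, so $F$ has no zeros. By (14) and Hadamard's theorem, $F(\zeta)=\exp\{(b-ia)\zeta-ia'\zeta^2\}$ with $a,a'$ real. The function $\log|F(s+iu)|=bs+(a+2a's)u$ is nondecreasing in $u\ge0$ for every $s$. Hence $a'=0$ and $a\ge0$. Moreover, $(a_\ell(x),b_\ell(x))\to(a,b)$ and $w_x(s)\to e^{-bs}$ locally uniformly.

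*Step 4: $a>0$.* Suppose first that $m>0$. Since $c^2=O(\ell)$, Lemma 1 applies with a fixed $R$. Taking $z=x+iu/\ell$ and passing to the limit, we get
$$au-\log m\ge\frac{Ru}{2(|x|+3R)^2}\qquad\text{for all }u>0,$$
so $a>0$.

Suppose next that $m=0$ and $a=0$. Then $|Y(\zeta)|\le e^{b\operatorname{Re}\zeta}$ on $\mathbb C$, and Liouville's theorem gives $Y(\zeta)=e^{b\zeta}$. Therefore $k_x(s)\to1$ for all $s$. This is impossible, because $p(x)>0$ and
$$\int k_x(s)^2p(x+s/\ell)\,ds=\ell\|h(x)\|^2/c^4\le1 .$$

*Step 5: conclusion.* Let $d_{\ell,L}(x)$ be the largest modulus of the two differences in (13) over $|\zeta|,|s|\le L$. Steps 3 and 4 show that, for $P_0$-almost every $x$ and all $L,M$,
$$d_{\ell,L}(x)\,\mathbf 1\{M_\ell(x)\le M\}\to0,\qquad\sup_\ell\ a_\ell(x)^{-1}\mathbf 1\{M_\ell(x)\le M\}<\infty .$$
Since $M_\ell$ is tight, (1) holds and $d_{\ell,L}\to0$ in probability. For (2), take $G_\ell:=\{d_{\ell,L_\ell}\le1/L_\ell\}$ with $L_\ell\to\infty$ slowly enough. $\square$

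#### 2.3.3. Approximation by Truncated Moments

**Proposition 2.** *Suppose that $c_\ell^2=O(\ell)$. For every probability measure $\mu\ll P_0$ and every $f\in L^2(\mu)$, the $L^2(\mu)$-distance from $f$ to $V_\ell$ tends to $0$.*

**Proof.** We may assume that $f$ is continuous with compact support, and work along a subsequence given by Lemma 3. We build an approximate identity inside $V_\ell$, modeled on Rogosinski's kernel
$$\psi(s):=\frac{2\cos s}{\pi^2-4s^2}=\frac1{2\pi}\int_{-1}^1e^{ist}\cos\frac{\pi t}2\,dt,\qquad\int\psi(s)\,ds=1 .$$
Let $\chi:(0,\infty)\times\mathbb R\to[0,1]$ be continuous with compact support. Put $\chi_\ell:=\chi(a_\ell,b_\ell)$ and $G_\ell':=G_\ell\cap\{\chi_\ell>0\}$.

Let $x\in G_\ell'$, and write $a=a_\ell(x)$, $b=b_\ell(x)$. All estimates in this paragraph are uniform in $x$. By (13), the real polynomial $T_x(\zeta):=\frac12[E_x(\zeta)+\overline{E_x(\bar\zeta)}]$ differs from $e^{b\zeta}\cos a\zeta$ by $o(1)$ on compact sets. Its smallest positive zero $s_+$ and its largest negative zero $s_-$ thus exist for large $\ell$, and $s_\pm=\pm\pi/(2a)+o(1)$. Define
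$$B_x(s):=\frac{2a}{\pi^2}\,w_x(s)\,\frac{T_x(s)}{(1-s/s_+)(1-s/s_-)} .$$
The last factor is a polynomial, so $t\mapsto B_x(\ell(t-x))$ belongs to $V_\ell$. By (13) and the maximum principle on large discs, $B_x(s)-a\psi(as)\to0$ on compact sets. By (6), $|w_xT_x|\le\sqrt2$ on $\mathbb R$. Hence
$$|B_x(s)|\le C_\chi/(1+s^2),\qquad s\in\mathbb R. \tag{17}$$

The functions
$$f_\ell(t):=\ell\int_{G_\ell'}f(x)\chi_\ell(x)B_x(\ell(t-x))\,dx=\int(\mathbf 1_{G_\ell'}f\chi_\ell)(t-s/\ell)\,B_{t-s/\ell}(s)\,ds$$
belong to $V_\ell$ and are uniformly bounded, by (17).

Fix $s$, and let $t$ have law $P_0$. By the continuity of translation in $L^1$, both $t$ and $t-s/\ell$ lie in $G_\ell$ with probability tending to one. Also, $(b_\ell-ia_\ell)(t-s/\ell)=E_t'(-s)/E_t(-s)$, which differs from $(b_\ell-ia_\ell)(t)$ by $o_P(1)$, by Lemma 3. The last integrand therefore equals
$$f(t)\chi_\ell(t)\,a_\ell(t)\,\psi(a_\ell(t)s)+o_P(1).$$
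By (17) and dominated convergence, $f_\ell-f\chi_\ell\to0$ in $L^1(P_0)$. Being bounded, this difference also tends to $0$ in $L^2(\mu)$. Finally, by Lemma 3(1), a suitable choice of $\chi$ makes $\sup_\ell\|f(1-\chi_\ell)\|_{L^2(\mu)}$ arbitrarily small. $\square$

**Proposition 3.** *Suppose that $\log c_\ell=o(\ell)$ and that*
$$c_\ell^2\,P_0(|X|>\epsilon\ell)=o(\ell)\qquad\text{for every }\epsilon>0. \tag{18}$$
*Then $(h_\ell)$ is complete, and $J_\ell\to J$ in every regular model with $P_{\theta_0}=P_0$.*

**Proof.** All the preceding arguments apply along subsequences. We may thus assume that $c^2/\ell$ is bounded or tends to infinity. The first case follows from Proposition 2 and (4).

In the second case, (3) gives $P_0(w<1)\le\ell/c^2\to0$. By (18), Lemma 1 applies with radii satisfying $1\le R_\ell=o(\ell)$. Hence $|E(z)|\to\infty$ for each $z$ with $\operatorname{Im}z>0$.

Let $f\in L^2(P_0)$, and let $r_\ell$ be the residual of its projection onto $V_\ell$. Since $(E(t)-E(z))/(t-z)$ is a polynomial in $t$ of degree less than $\ell$,
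$$E(z)\int\frac{w(t)r_\ell(t)}{t-z}\,dP_0(t)=\int\frac{E(t)w(t)r_\ell(t)}{t-z}\,dP_0(t).$$
By (6), the right side has modulus at most $\sqrt2\|f\|/\operatorname{Im}z$. The integral on the left therefore tends to $0$. As $w\to1$ in $L^2(P_0)$, every weak limit point $r_\infty$ of $(r_\ell)$ satisfies $\int r_\infty(t)(t-z)^{-1}dP_0(t)=0$ for $\operatorname{Im}z>0$. The Stieltjes inversion formula gives $r_\infty=0$. Thus $\|r_\ell\|^2=\int fr_\ell\,dP_0\to0$, and (4) concludes the proof. $\square$

**Remark 1.** *Unlike ordinary moments, truncated moments with $c_\ell^2=O(\ell)$ always determine the law, among the laws $P\ll P_0$. Indeed, suppose that $\int h_\ell\,dP=0$ for infinitely many $\ell$. Proposition 2 with $\mu=(P+P_0)/2$, together with (4), shows that $\int f\,dP=0$ for all bounded $f$ with $\int f\,dP_0=0$. Hence $P=P_0$.*

### 2.4. The Exact Range of the Truncation Constant

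We now show that a large $c$ keeps the weight so close to $1$ that only entire functions can be approximated.

**Lemma 4.** *Suppose that $R>0$ and*
$$c^2R\,p\ge4\ell\quad\text{almost everywhere on }[-8R,8R]. \tag{19}$$
*Then $w(x)\ge\omega(x):=(1+x^2/R^2)^{-\ell}$ for all $x\in\mathbb R$.*

**Proof.** Let $q\in\mathcal P_\ell$ and $M:=\sup|\omega q|$. On $[-R,R]$ we have $|q|\le2^\ell M$. Chebyshev's bound on the growth of polynomials gives $|q(x)|\le(4|x|/R)^\ell M$ for $|x|\ge R$. Hence $|\omega q|\le2^{-\ell}M$ for $|x|\ge8R$.

Under the substitution $x=R\tan(t/2)$, the function $\omega q$ becomes a trigonometric polynomial of degree at most $\ell$. Its squared maximum is at most $2\ell+1$ times its mean square, so
$$M^2\le(2\ell+1)\int\frac{(\omega q)^2R\,dx}{\pi(R^2+x^2)}\le\frac{3\ell}{\pi R}\int_{-8R}^{8R}(\omega q)^2dx+\frac34M^2 .$$
With (19), this yields
$$\sup(\omega q)^2\le\frac3\pi\,c^2\int(\omega q)^2dP_0. \tag{20}$$

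Let $\lambda:=\sup(\omega/w)$, which is finite. For $q=u^\top y$ with $\|u\|=1$, we have $c^2\int(wq)^2dP_0=1$, so (20) gives $|\omega q|\le\sqrt{3/\pi}\,\lambda$. Since $\omega/w=\max(\omega,\omega\|y\|)$, we obtain $\lambda\le\max(1,\sqrt{3/\pi}\,\lambda)$. Therefore $\lambda\le1$. $\square$

The next proof adapts the classical argument behind Krein's condition for the moment problem [8].

**Proposition 4.** *Suppose that $\int|\log p(x)|(1+x^2)^{-1}dx<\infty$. Suppose also that, along a subsequence, (19) holds with radii $R_\ell$ such that $\ell/R_\ell$ is bounded. Let $f_\ell\in V_\ell$ converge weakly in $L^2(P_0)$ to $f$ along this subsequence. Then:*

*(1) $f$ coincides almost everywhere with an entire function;*

*(2) if moreover $\ell/R_\ell\to0$ and $p(x)\ge\kappa(1+x^2)^{-k}$ for some $\kappa,k>0$, this function is a polynomial.*

**Proof.** Write $f_\ell=wq_\ell$. We may assume that $\|f_\ell\|\le1$, so that $\int\omega^2q_\ell^2p\,dx\le1$ by Lemma 4. Let $\Omega$ be the outer function in the Hardy space $H^2$ of the upper half-plane with $|\Omega|^2=p$ on $\mathbb R$ ([18], Chapter II). Then $q_\ell(z)(1-iz/R_\ell)^{-2\ell}\Omega(z)$ lies in the unit ball of $H^2$. Hence
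$$|q_\ell(\bar z)|=|q_\ell(z)|\le\frac{\exp(2\ell|z|/R_\ell)}{|\Omega(z)|\sqrt{4\pi\operatorname{Im}z}},\qquad\operatorname{Im}z>0. \tag{21}$$

(1) The function $\log|\Omega|$ is the Poisson integral of $\frac12\log p$, so it is area integrable on bounded sets. By (21) and the sub-mean value inequality for $\log|q_\ell|$ on discs of radius $1$, the polynomials $q_\ell$ are locally uniformly bounded in $\mathbb C$. A subsequence converges to an entire function $F$. Since $\exp(-\ell x^2/R_\ell^2)\le w\le1$, we have $f_\ell\to F$ locally uniformly on $\mathbb R$ along it. Thus $f=F$ almost everywhere.

(2) Here $|\Omega(z)|\ge\sqrt\kappa\,|z+i|^{-k}$. The same argument gives $|F(z)|\le C(1+|z|)^k$, so $F$ is a polynomial. $\square$

We can now prove the main result. It is stated for $c_\ell>\sqrt\ell$, so that (2) is solvable for every density.

**Proposition 5.** *Let $c_\ell>\sqrt\ell$ for all $\ell$. Consider regular models in which $P_0$ has a density on $\mathbb R$, with any choice of solutions of (2).*

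*(1) $J_\ell\to J$ in all these models if and only if $c_\ell=O(\sqrt\ell)$.*

*(2) For $r>0$, $J_\ell\to J$ in all those with $\int|x|^rdP_0<\infty$ if and only if $c_\ell=O(\ell^{(1+r)/2})$.*

*(3) $J_\ell\to J$ in all those in which $P_0$ has moments of every order if and only if $c_\ell=O(\ell^k)$ for some $k$.*

**Proof.** We treat (1) as the case $r=0$ of (2). If $\int|x|^rdP_0<\infty$, then $P_0(|X|>t)=o(t^{-r})$. Hence $c_\ell^2=O(\ell^{1+r})$ implies (18), and sufficiency in all three statements follows from Proposition 3.

Suppose now that the growth condition fails. We can choose $\ell_1<\ell_2<\cdots$ such that $m_j:=64\ell_j/c_{\ell_j}^2$ satisfies $m_j\le2^{-j-1}\ell_j^{-r}$ in case (2), and $m_j\le2^{-j-1}\ell_j^{-j}$ in case (3). Define the symmetric density
$$p(x):=\Big(1-\sum_jm_j\Big)\frac{e^{-\sqrt{|x|}}}4+\sum_j\frac{m_j}{16\ell_j}\mathbf 1\{|x|\le8\ell_j\}.$$
It has the required moments and a finite logarithmic integral. It also satisfies (19) for $\ell=R=\ell_j$.

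The model with densities $(1+\theta\operatorname{sign}x)p(x)$, $|\theta|\le1/2$, is regular at $\theta_0=0$, with score $\operatorname{sign}x$. If $J_\ell\to J$, this score is the limit of its projections onto $V_\ell^0$. By Proposition 4, it then coincides almost everywhere with an entire function, which is impossible. $\square$

**Remark 2.** *There is no conflict with the usual trade-off between variance and sensitivity [5]. The self-standardized influence function is bounded by $c_\ell$ for each $\ell$, but this bound grows with $\ell$. Also, efficiency is measured in the reference model, which the robust estimator uses through its centering.*

## 3. Examples

In Example 1, the $\chi_1^2$ density is unbounded and vanishes on a half-line, which the results allow. The robust EL estimator is efficient in the limit for any $c_\ell$ of polynomial growth. We next consider two models in which truncation changes the limit.

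**Lognormal model.** Let $X=\exp(\theta+\sigma Z)$, with $Z$ standard normal and $\sigma$ known. The efficiency $\mathrm{eff}_\ell$ of the classical EL estimator is the squared norm of the projection of $Z$ onto $\mathcal P_\ell$. Put $\varrho:=e^{\sigma^2}$ and $U_j:=X^j/\mathbb E(X^j)$. Then $\mathbb E(U_iU_j)=\varrho^{ij}$ and $\mathbb E(ZU_j)=j\sigma$. With $L_k(u):=\prod_{0\le i<k}(u-\varrho^i)$, Newton interpolation at the nodes $1,\varrho,\varrho^2,\dots$ gives
$$\varrho^{ij}=\sum_{k\ge0}\frac{L_k(\varrho^i)L_k(\varrho^j)}{L_k(\varrho^k)},\qquad j=\sum_{k\ge1}\frac{(-1)^{k-1}L_k(\varrho^j)}{\varrho^{k(k-1)/2}(\varrho^k-1)},$$
the second identity being Euler's (see [19]). The first is the Cholesky factorization of the Gram matrix of the $U_j$. The second then gives the coefficients of $Z$ in the orthonormal polynomials, and summing their squares yields
$$\mathrm{eff}_\ell=\sigma^2\sum_{k=1}^\ell\frac1{\varrho^k-1}\prod_{j=1}^{k-1}(1-\varrho^{-j}).$$
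Table 1 compares these values with the limit given by Proposition 5(3).

**Table 1.** Asymptotic efficiency in the lognormal model, for $c_\ell$ of polynomial growth.

| | EL, $\ell=1$ | EL, $\ell=2$ | EL, $\ell\to\infty$ | Robust EL, $\ell\to\infty$ |
|---|---|---|---|---|
| $\sigma=1$ | 0.582 | 0.681 | 0.725 | 1 |
| $\sigma=2$ | 0.075 | 0.076 | 0.076 | 1 |

**Student location model.** Take $\nu>0$ degrees of freedom and $\theta_0=0$. The score $S(x)=(\nu+1)x/(\nu+x^2)$ is not entire. Condition (18) holds when $c_\ell=o(\ell^{(1+\nu)/2})$. On the other hand, $R\,p(8R)\ge\kappa R^{-\nu}$ for $R\ge1$ and some $\kappa>0$. Hence (19) holds with $R_\ell=(\kappa c_\ell^2/(4\ell))^{1/\nu}$ whenever this number is at least $1$. Propositions 3 and 4(1) give
$$J_\ell\to J\quad\Longleftrightarrow\quad c_\ell=o\big(\ell^{(1+\nu)/2}\big).$$

Suppose further that $\nu\le2$ and $c_\ell/\ell^{(1+\nu)/2}\to\infty$. The only polynomial in $L^2(P_0)$ with mean zero is then $0$. By Proposition 4(2), the projections of $S$ onto $V_\ell^0$ tend weakly to $0$, so $J_\ell\to0$.

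In the Cauchy model, the efficiency therefore tends to $1$ if $c_\ell/\ell\to0$ and to $0$ if $c_\ell/\ell\to\infty$. The benefit of truncation is already visible for $\ell=2$ and the smallest admissible constant $c=\sqrt2$. The function
$$h(x)=H_{\sqrt2}\big(\sqrt2\,(2x,\;x^2-1)^\top\big)=\frac{\sqrt2\,(2x,\;x^2-1)^\top}{1+x^2}$$
solves (2), and its first component is proportional to the score. Thus $J_2=J$.

## 4. Conclusions

We studied the robust EL estimator based on the first $\ell$ power moments of a real observation with a density. Its asymptotic variance at the reference model tends to the Cramér–Rao bound in all regular models exactly when $c_\ell=O(\sqrt\ell)$. A finite moment of order $r$ enlarges this range exactly to $c_\ell=O(\ell^{(1+r)/2})$. The strong truncation suggested in [2] for robustness thus also removes the obstructions caused by infinite moments and by moment indeterminacy. The limits are taken first in $n$ and then in $\ell$. Rates for the joint growth of $\ell$ and $n$, and the case of multivariate observations, are not treated here.
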